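# A Sharp Lower Bound on Closed Forms in a Discrete-Time Exponential Bandit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Zou (2024) describe optimal exploration in a discrete-time exponential bandit by a backward recursion. They leave open the problem of finding the allocation as a function of the belief. This paper determines how explicit that function can be. Under a deadline of $T$ periods, at beliefs above the cutoff from which the time budget never binds, the allocation and the value satisfy algebraic differential equations of order $T$ and of no lower order. The $T$ logarithms in the recursion are therefore all needed. Without a deadline, neither the interior allocation nor the value above the cutoff satisfies such an equation of any order. The bounds hold for all parameters that make exploration worthwhile, even if the coefficients are arbitrary meromorphic functions of the log-odds. A convergent power series, continued by the recursion, does give the policy.

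**Keywords:** two-armed bandit; discrete time; closed-form solution; differential transcendence; backward recursion.

## 1 Introduction

This paper studies an agent who divides each period between a safe arm and a risky arm of unknown quality. A good risky arm may produce a conclusive breakthrough, and a bad one never does. Much of the appeal of this model comes from its explicit solutions. In continuous time, the value is an elementary function of the belief. In discrete time with all-or-nothing choices, it is piecewise affine.

Hu and Zou (2024) combine discrete periods with divisible time. They show that an agent who starts above a cutoff belief never stops exploring before a breakthrough, and they link consecutive allocations by a recursion. The recursion supplies no first allocation, so they impose a deadline, solve backward, and let the deadline recede. Their Section 3 poses as an open question the determination of the optimal allocation $\alpha(\pi)$ at belief $\pi$. It is natural to hope that a change of variables, or a suitable special function, would collapse the recursion into a formula.

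I prove a lower bound that rules this out for a broad class of formulas. The complexity of a function is measured by the lowest order of an algebraic differential equation that it satisfies. Algebraic operations are free. So is every meromorphic function of the log-odds, such as the Gamma function of the odds. Each further logarithm, exponential, Lambert function or integral costs at most one unit.

With a deadline of $T$ periods, the optimal allocation has complexity exactly $T$ at beliefs above the cutoff from which the time budget never binds. The backward recursion uses $T$ logarithms, so it is already as short as possible. Without a deadline, the complexity is infinite wherever the allocation is interior. There are no exceptional parameter values.

Two further results complete the picture. The policy without a deadline is obtained from one convergent power series with recursively computable coefficients. And any real formula in calendar time built from arithmetic, exponentials and logarithms gives the right allocation in only finitely many periods.

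### Related Literature

The closest work is Hu and Zou (2024), to whom the model, the cutoff and the recursion are due. Hu and Zou (2025) consider a team of agents. Explicit solutions appear in Keller et al. (2005) and Cohen and Solan (2013) for continuous time, and in Heidhues et al. (2015) for discrete time with binary actions. I know of no earlier lower bound on formulas for the divisible model. In finance, Gerhold (2013) shows that implied volatility is not D-finite, a property that concerns linear differential equations with polynomial coefficients.

The study of functions that satisfy no algebraic differential equation goes back to Hölder (1887). Ritt (1926) classifies the differentially algebraic solutions of Poincaré's equation $X(\mu s)=F(X(s))$ for rational $F$. Di Vizio and Fernandes (2021) give a partial extension to algebraic $F$. Those theorems do not cover the present recursion, which is of second order and contains a logarithm.

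The proofs borrow several ideas. The series is constructed by the method of Poincaré (1890). Baryshnikov and Zharnitsky (2012) identify an optimal search plan with an invariant curve of a planar map. The pole comparison in Lemma 3 is a standard device of Liouville theory (Rosenlicht (1976)). The use of branching to exclude all single-valued functions at once follows Khovanskii (2014). Solving exponential systems near large multiples of lattice points is an idea of Brownawell and Masser (2017).

## 2 The Model

In period $t\in\mathbb N$ the agent gives a fraction $a_t\in[0,1]$ of the period to the risky arm and earns $(1-a_t)\ell$ from the safe arm, where $\ell>0$. The discount factor is $\delta\in(0,1)$, and $L=\ell/(1-\delta)$. A good arm produces a breakthrough with probability $1-e^{-\lambda a_t}$, where $\lambda>0$. A breakthrough is worth $G=\gamma L$ from the next period on, where $\gamma>1$.

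Let $\pi_t$ be the probability that the arm is good after $t$ periods without a breakthrough. The only further assumption is that exploration is worthwhile at some belief:
$$\pi_{\min}:=\frac{1-\delta}{\delta\lambda(\gamma-1)}<1 .$$
A deadline $T\in\mathbb N\cup\{\infty\}$ requires $a_t=0$ for $t>T$. Write $\alpha^T(\pi)$ for the optimal first allocation and $V^T(\pi)$ for the value at prior $\pi$.

Define
$$m=\frac{1-\pi_{\min}}{\pi_{\min}},\qquad k=(1-\delta)m,\qquad x=\frac{m\pi}{1-\pi},\qquad y=\ln x .$$
Thus $x$ measures the odds relative to the cutoff. If $z_t$ is the value of $x$ at $\pi_t$, Bayes' rule gives $z_t=z_{t-1}e^{-\lambda a_t}$.

Period $t$ is reached without a breakthrough with probability $(1-\pi_0)(m+z_{t-1})/m$. The breakthrough occurs in period $t$ with probability $(1-\pi_0)(z_{t-1}-z_t)/m$. Since $\delta(G-L)=(1+m)\ell/\lambda$, a plan pays
$$L+\frac{(1-\pi_0)\ell}{\lambda m}\sum_{t=1}^{T}\delta^{t-1}r(z_{t-1},z_t),\qquad r(x,u)=(1+m)(x-u)-(m+x)\ln\frac xu . \tag{1}$$

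It remains to specify what a formula may contain. Let $\mathcal M$ be the field of functions of $y$ that are single-valued and meromorphic on the complex plane outside some closed countable set. This field is closed under differentiation. It contains $\pi$, $y$, all powers of $x$, $\Gamma(x)$, $\Gamma(\pi)$, and expressions such as $\prod_{n\ge0}(1+\rho^nx)$ and $\sum_{n\ge0}\delta^n/(1+\rho^nx)$ with $0<\rho<1$.

**Definition.** The *order* of a real-analytic function $f$ on an interval is the least $q\ge0$ such that
$$P(f,f',\dots,f^{(q)})=0$$
for a nonzero polynomial $P$ with coefficients in $\mathcal M$. The order is infinite if there is no such $q$.

Differentiating a minimal relation shows that all derivatives of $f$ are algebraic over $\mathcal M(f,\dots,f^{(q-1)})$. Hence the order is the transcendence degree of $\mathcal M(f,f',f'',\dots)$ over $\mathcal M$. It is the same whether derivatives are taken in $\pi$, $x$ or $y$. By the identity theorem, it is the same on every subinterval.

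The order is a lower bound on the length of a formula. Start from $\mathcal M$ and adjoin the intermediate expressions of the formula, together with their derivatives.

- An algebraic operation leaves the transcendence degree unchanged.
- An exponential, logarithm, power, Lambert function or antiderivative raises it by at most one.
- A solution of an algebraic differential equation of order $q$ raises it by at most $q$.

Implicit formulas are covered too. Suppose $d$ unknown functions solve $d$ equations with nonsingular Jacobian. Suppose the equations and the output use $q$ exponentials and logarithms in all, besides arithmetic and members of $\mathcal M$. The unknowns and these $q$ terms generate a field closed under differentiation. The $d+q$ generators obey $d$ algebraic relations whose Jacobian has rank $d$, so the output has order at most $q$.

## 3 The Backward-Operator Approach

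Let $\mathcal C$ be the class of real-analytic functions $\eta$ on $(0,\infty)$ with $\eta'>0$ and $\eta(1)=0$. For $x>1$, think of $\eta(x)/\lambda$ as tomorrow's allocation. The values at $x<1$ have no economic meaning, but the lower bound uses them. Put
$$R_\eta(u)=1+k\Big(1-\frac1u\Big)+\delta\eta(u),\qquad \psi_\eta(u)=uR_\eta(u)=\big(1+k+\delta\eta(u)\big)u-k .$$
In these variables, equations (22)–(23) of Hu and Zou (2024) define today's rule $\mathcal B\eta$ by
$$(\mathcal B\eta)\big(\psi_\eta(u)\big)=\ln R_\eta(u). \tag{2}$$

**Lemma 1.** *Let $\eta\in\mathcal C$. Then $\psi_\eta$ has a unique zero $u_\eta$, which is simple and lies in $(0,1)$. It maps $(u_\eta,\infty)$ onto $(0,\infty)$ with positive derivative, and $\mathcal B\eta\in\mathcal C$.*

**Proof.** We have $R_\eta'>0$, $R_\eta(0+)=-\infty$ and $R_\eta(1)=1$. This gives the zero. To its right, $\psi_\eta'=R_\eta+uR_\eta'>0$, and $\psi_\eta(u)\ge u$ for $u\ge1$. The inverse of $\psi_\eta$ is therefore real-analytic on $(0,\infty)$, and (2) gives the last claim. ■

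Define
$$\eta_0(u)=m(1-1/u),\qquad \eta_T=\mathcal B^T\eta_0 .$$
The function $\eta_0$ encodes the deadline, and $\psi_{\eta_0}(u)=(1+m)u-m$. For the problem without a deadline, let $\mu>1$ be the larger root of $\mu^2-(1+k+\delta)\mu+\delta=0$.

**Lemma 2.** *There is a unique power series $X(s)=1+s+c_2s^2+\cdots$ satisfying*
$$X(\mu^2s)=\Big(1+k+\delta\ln\frac{X(\mu s)}{X(s)}\Big)X(\mu s)-k . \tag{3}$$
*It converges near $0$ and extends by (3) to an increasing analytic map of $[0,\infty)$ onto $[1,\infty)$. There is a function $\eta_\infty\in\mathcal C$ with $\mathcal B\eta_\infty=\eta_\infty$ and*
$$\eta_\infty(X(s))=\ln\frac{X(s)}{X(s/\mu)} . \tag{4}$$

**Proof.** Write $X=1+v$. Equation (3) becomes
$$v(s)-(1+k+\delta)v(s/\mu)+\delta v(s/\mu^2)=Q\big(v(s/\mu),v(s/\mu^2)\big),$$
where $Q(a,b)=\delta\big[(1+a)\ln\frac{1+a}{1+b}-(a-b)\big]$ has no terms of degree below two. The left side multiplies the coefficient of $s^n$ by
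$$d_n=(1-\mu^{1-n})(1-\delta\mu^{-1-n}).$$
Here $d_1=0$, and $d_n\ge d_2>0$ for $n\ge2$. The coefficients are thus determined recursively. For example, $c_2=\delta(\mu-1)/[2(\mu^3-\delta)]$.

For convergence, use the submultiplicative norm $\|\sum b_ns^n\|=\sum|b_n|\varepsilon^n$. On the set of series $v=s+O(s^2)$ with $\|v-s\|\le\varepsilon$, the right side has norm $O(\varepsilon^2)$ and Lipschitz constant $O(\varepsilon)$. Dividing its $n$th coefficient by $d_n$ and adding $s$ defines a contraction of this set when $\varepsilon$ is small.

Now (4) defines $\eta$ on an interval $J$ around $1$, with $\eta'>0$ because $\eta'(1)=1-1/\mu$. By (3), $\psi_\eta(X(s))=X(\mu s)$ for small $s$, and so $\mathcal B\eta=\eta$ near $1$. Formula (2) then extends $\eta$ analytically, with positive derivative, to $\psi_\eta(J\cap\{R_\eta>0\})$. Since $\eta(u)$ has the sign of $u-1$,
$$|\psi_\eta(u)-1|\ge(1+k)|u-1| .$$
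Repeated extension therefore exhausts $(0,\infty)$ and yields $\eta_\infty$. Finally, $X(\mu s)=\psi_{\eta_\infty}(X(s))$ extends $X$ as claimed. ■

### 3.1 The optimal allocation function

For $T\in\{0,1,\dots,\infty\}$, set $W_T(x)=0$ when $x\le1$, and
$$W_T(x)=\int_1^x\big[\eta_0(u)-\eta_T(u)\big]\,du\qquad\text{when }x>1. \tag{5}$$
Consider the plan that allocates $\eta_j(x)/\lambda$ at state $x>1$ when $j$ periods remain. Let $I_T$ be the set of priors in $(\pi_{\min},1)$ from which this plan uses less than full time in every period.

All allocations of the plan increase with the prior and vanish at the cutoff. For $T=\infty$ they also decrease over time. Hence $I_T$ is a nonempty open interval with left endpoint $\pi_{\min}$. Induction in (2) gives $\eta_j<\ln(1+m)$ for finite $j\ge1$. So for finite $T$, the interval is all of $(\pi_{\min},1)$ whenever $\pi_{\min}\ge e^{-\lambda}$.

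**Proposition 1.** *(i) For $T\in\mathbb N\cup\{\infty\}$ and $\pi\in I_T$, the optimal plan is unique, and*
$$\alpha^T(\pi)=\frac{\eta_T(x)}{\lambda},\qquad V^T(\pi)=L+\frac{(1-\pi)\ell}{\lambda m}\,W_T(x).$$
*(ii) For every $\pi\in(\pi_{\min},1)$, $\alpha^\infty(\pi)=\min\{1,\eta_\infty(x)/\lambda\}$.*

**Proof.** (i) Drop the constraint $a_t\le1$. Write $\psi=\psi_{\eta_{T-1}}$, with $\infty-1=\infty$. Let $g(u)=r(x,u)+\delta W_{T-1}(u)$ for $0<u\le x$. Differentiation gives
$$ug'(u)=\begin{cases}x-u+m(1-u),&u\le1,\\ x-\psi(u),&u\ge1.\end{cases} \tag{6}$$
If $x\le1$, the unique maximizer is $u=x$, and the maximum is $0$. If $x>1$, the unique maximizer is $u=\psi^{-1}(x)=xe^{-\eta_T(x)}\in(1,x)$. By the envelope theorem, the maximum then has derivative $r_x=\eta_0(x)-\eta_T(x)$. Hence
$$W_T(x)=\max_{0<u\le x}\{r(x,u)+\delta W_{T-1}(u)\}.$$
Since $W_0=0$ and $W_\infty$ is bounded on $(0,z_0]$, iteration shows that the stated plan uniquely maximizes (1) in the relaxed problem. On $I_T$ it is feasible.

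(ii) Write $W,\eta,R$ for $W_\infty,\eta_\infty,R_{\eta_\infty}$. Define the loss $\Lambda(x,u)=W(x)-r(x,u)-\delta W(u)\ge0$. The sum in (1) equals $W(z_0)-\sum_t\delta^{t-1}\Lambda(z_{t-1},z_t)$.

By (6), the proposed rule uniquely minimizes the current loss among feasible choices. The minimum $\Lambda^*(x)$ is zero if $\eta(x)\le\lambda$. Otherwise,
$$\Lambda^*(x)=x\int_\lambda^{\eta(x)}\big[e^{-v}R(xe^{-v})-1\big]\,dv .$$
The integrand is nonnegative and increases with $x$, so $\Lambda^*$ is nondecreasing.

Let $\hat z_t$ be the proposed path and $z_t$ any feasible path. If $\Lambda^*(\hat z_t)>0$, all earlier proposed allocations were $1$, and so $\hat z_t=z_0e^{-\lambda t}\le z_t$. Thus, for every $t$,
$$\Lambda(z_t,z_{t+1})\ge\Lambda^*(z_t)\ge\Lambda^*(\hat z_t).$$
The first inequality is strict at the first deviation. ■

Proposition 1 gives the policy as a function of the belief: solve $X(s)=x$ and apply (4). Once the allocation is interior, each failure divides $s$ by $\mu$. This description uses an infinite series. The next result shows that no finite formula of the kind described in Section 2 can replace it.

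### 3.2 The lower bound

**Proposition 2.** *Fix any parameters with $\pi_{\min}<1$.*

*(i) For every finite $T\ge1$, the functions $\alpha^T$ and $V^T$ have order exactly $T$ on $I_T$. Their equations of order $T$ can be taken with polynomial coefficients.*

*(ii) The function $\alpha^\infty$ has infinite order on $I_\infty$, the interval on which it is interior. The value $V^\infty$ is piecewise analytic on $(\pi_{\min},1)$ and has infinite order on every piece.*

**Proof.** See Appendix. ■

The backward recursion is an implicit formula with one unknown, the terminal belief, and $T$ logarithms. By part (i), no rearrangement can save one of them. Replacing logarithms by Lambert functions or integrals does not lower the count either. By part (ii), no finite combination of these operations, algebraic differential equations and members of $\mathcal M$ gives the interior policy without a deadline, even on a short interval.

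The neighboring models behave very differently. With binary choices, the value is piecewise affine in $\pi$. In Keller et al. (2005), the single agent's value above the cutoff is an affine function plus a multiple of $1-\pi$ times a power of the odds. Both have order zero on each piece.

The proof has three steps.

1. *Derivatives reveal later allocations.* With the allocations treated as independent variables, the current allocation and its first $T-1$ derivatives generically determine all $T$ of them, up to finitely many choices.
2. *An equation spreads to all branches.* The complex solutions of the first-order conditions form a connected curve. A differential equation that holds for the economic solution must hold along the whole curve.
3. *There are too many branches.* Over a fixed belief, the complex solutions satisfy no common polynomial equation.

Without a deadline, suitable branches approximate the equations for a deadline of any chosen length.

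### 3.3 The allocation as a function of time

One might still seek a formula for the sequence of allocations. The following result uses one external theorem, the o-minimality of $\mathbb R_{\mathrm{an},\exp}$ (van den Dries and Miller (1994)). It states that every subset of $\mathbb R$ that is first-order definable from arithmetic, $\exp$, and real-analytic functions restricted to compact boxes is a finite union of points and intervals.

**Proposition 3.** *Let $\pi_0\in(\pi_{\min},1)$, and let $(\alpha_t,\pi_t)$ be the optimal path without a deadline. Let $f$ be a real function on a half-line $(t_0,\infty)$, built from $t$ and real constants by finitely many arithmetic operations, exponentials and logarithms. Then $f(t)=\alpha_t$ for only finitely many $t$. The same holds for $\pi_t$.*

**Proof.** Put $H=\eta_\infty\circ X$. By Proposition 1(ii), there is $\sigma>0$ such that, for all large $t$,
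$$z_t=X(\sigma\mu^{-t}),\qquad \lambda\alpha_t=H(\sigma\mu^{1-t}).$$
Both $X$ and $H$ are analytic at $0$. Infinitely many coincidences would therefore, by o-minimality, give an identity on a half-line. Then $H$ or $X$ would be built from $s$ by the stated operations for small $s>0$. Each can be expressed through the other, since
$$H(s)=\ln\frac{X(s)}{X(s/\mu)},\qquad \frac{k}{X(s)}=1+k+\delta H(s)-e^{H(\mu s)} .$$
So both would lie in a field of finite transcendence degree over $\mathbb C$ that is closed under $d/ds$. This field contains $\eta_\infty^{(i)}(X(s))$ for every $i$, which contradicts Proposition 2(ii). ■

## 4 Concluding Remarks

Where the time budget is slack, each period of exploration adds exactly one to the order of the optimal allocation. In this sense the backward recursion of Hu and Zou (2024) cannot be shortened. Their limiting procedure can be replaced by a convergent series, but not by a finite formula of the kind defined in Section 2.

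The bounds concern exact formulas and do not obstruct accurate approximation. They admit functions such as $\Gamma$ when the resulting expression belongs to $\mathcal M$. They do not cover $\Gamma$ applied to multivalued intermediate expressions. The exact order under a deadline with a binding budget, and the order under other breakthrough technologies, are not determined here.

## 5 Appendix

In this appendix, indices count periods backward. Since $\pi$ denotes a belief, write $\omega$ for a fundamental period of the complex exponential, so that $e^w=1$ if and only if $w\in\omega\mathbb Z$.

The first lemma is purely algebraic. Fix $c>0$. Let $K_n=\mathbb C(x_1,h_1,\dots,h_n)$ be a field of rational functions in independent variables, and define
$$x_{j+1}=(1+k+\delta h_j)x_j-k . \tag{7}$$
Define a derivation $\partial$ over $\mathbb C$ recursively by
$$\partial x_1=x_1+c,\qquad \partial h_1=\frac{\partial x_1}{x_1}-1,\qquad \partial h_j=\frac{\partial x_j}{x_j}-\frac{\partial x_{j-1}}{x_{j-1}}\quad(j\ge2). \tag{8}$$
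None of the $\partial x_j$ or $\partial h_j$ is zero. Indeed, at the point $x_1=1$, $h_1=\dots=h_n=0$, all $x_j$ equal $1$, and
$$\partial h_1=c,\qquad \partial x_{j+1}=(1+k)\partial x_j+\delta\,\partial h_j,\qquad \partial h_{j+1}=k\,\partial x_j+\delta\,\partial h_j$$
are positive by induction.

Put $D_n=(\partial x_n)^{-1}\partial$. Solving (7) for $x_j$ shows that $x=x_n$ and $h=(h_1,\dots,h_n)$ are also independent generators of $K_n$. Write
$$J_i(x,h)=D_n^{\,i}h_n .$$
For $i\ge1$, this rational function does not involve $h_n$.

**Lemma 3.** *For all but finitely many $x\in\mathbb C$, the rational functions $J_0(x,\cdot),\dots,J_{n-1}(x,\cdot)$ are algebraically independent over $\mathbb C$.*

**Proof.** Let $E_n=\mathbb C(x_n,h_n,D_nh_n,D_n^2h_n,\dots)$. We first show by induction that $K_n$ is algebraic over $E_n$. For $n=1$ the fields coincide.

Let $n\ge2$, and write $E=E_n$, $D=D_n$ and $w=x_{n-1}$. By (7) and (8),
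$$Dw=aw,\qquad h_{n-1}=\frac bw-\frac{1+k}{\delta},$$
where $a=1/x_n-Dh_n$ and $b=(x_n+k)/\delta$ belong to $E$. So $E(w)$ contains $x_{n-1}$ and $h_{n-1}$, and it is closed under $D$ and under $D_{n-1}=(aw)^{-1}D$. It therefore contains $E_{n-1}$. It also contains $h_n$. By the induction hypothesis, $K_n$ is algebraic over $E(w)$.

Suppose that $w$ is transcendental over $E$. Let $\xi=x_{n-2}$ if $n\ge3$, and $\xi=x_1+c$ if $n=2$. By (8), $D\xi=g\xi$, where
$$g=a-Dh_{n-1}=a-\frac{Db-ab}{w}.$$
Since $Dh_{n-1}\ne0$, the element $g\in E(w)$ has a pole at $w=0$.

Let $\xi^d+p_{d-1}\xi^{d-1}+\dots+p_0=0$ be the minimal equation of $\xi$ over $E(w)$, so that $p_0\neq0$. Apply $D$ and subtract $d\cdot g$ times the equation. The result has degree below $d$, so all its coefficients vanish. In particular,
$$Dp_0/p_0=d\cdot g .$$
Write $p_0=w^qA/B$, with $q\in\mathbb Z$, $A,B\in E[w]$ and $A(0)B(0)\ne0$. Since $D$ maps $E[w]$ into itself,
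$$Dp_0/p_0=qa+DA/A-DB/B$$
has no pole at $w=0$. This is a contradiction. Hence $w$ is algebraic over $E$, and the induction is complete.

Thus $E_n$ has transcendence degree $n$ over $\mathbb C(x)$. A relation among $J_0,\dots,J_{n-1}$ over $\mathbb C(x)$ would, on differentiation, make that degree at most $n-1$. So they are algebraically independent, and their Jacobian determinant with respect to $h$ is a nonzero rational function of $(x,h)$. For all but finitely many $x$, it remains a nonzero rational function of $h$. ■

Next, let $\eta\in\mathcal C$. Let $U\subset\mathbb C$ be a connected open neighborhood of $\mathbb R$ to which $y\mapsto\eta(e^y)$ extends holomorphically. For $(y_0,\dots,y_n)\in U\times\mathbb C^n$, put
$$x_j=e^{y_j},\qquad h_0=\eta(e^{y_0}),\qquad h_j=y_j-y_{j-1}\quad(j\ge1).$$
Let $\Sigma_n$ be the set of points at which (7) holds for $0\le j<n$.

**Lemma 4.** *The set $\Sigma_n$ is a connected Riemann surface with local coordinate $y_0$. It contains a real arc, parametrized by $x_n\in(0,\infty)$, on which $dx_n/dy_0>0$ and $h_n=(\mathcal B^n\eta)(x_n)$.*

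**Proof.** This is clear for $\Sigma_0=U$. Assume it for $n$, and consider the holomorphic function $g=(1+k+\delta h_n)x_n-k$ on $\Sigma_n$. On the real arc, $g=\psi_{\mathcal B^n\eta}(x_n)$. By Lemma 1, $g$ has a simple zero there. In particular, its zeros are isolated, and their complement in $\Sigma_n$ is connected.

The set $\Sigma_{n+1}$ is the covering of that complement defined by $e^{y_{n+1}}=g$. Each fiber is a coset of $\omega\mathbb Z$. A small loop around the simple zero changes $y_{n+1}$ by $\pm\omega$, so the covering is connected. Lemma 1 and (2) supply its real arc. ■

The main proof twice uses the following consequence of the inverse function theorem. If holomorphic maps converge locally uniformly to a map that has a zero with nonsingular Jacobian, then all late members of the sequence have zeros converging to it.

**Proof of Proposition 2.** By Proposition 1, on $I_T$ it suffices to treat $\eta_T$ and $W_T$. By (5), the order of $W_T$ is at least that of $\eta_T$.

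**(i)** Take $\eta=\eta_0$ and $U=\mathbb C$. On $\Sigma_T$ we have $x_1=(1+m)x_0-m$. Hence $\partial=d/dy_0$ obeys (8) with $c=m$, and $D_T=d/dx_T$.

*Upper bound.* On the part of the real arc where $x_T>1$, the field of functions $\mathbb C(x_T,h_1,\dots,h_T)$ is closed under $D_T$. It contains $\eta_T(x_T)=h_T$. It also contains
$$W_T(x_T)=\sum_{j=1}^T\delta^{T-j}\big[(1+m)(x_j-x_{j-1})-(m+x_j)h_j\big].$$
Its transcendence degree over $\mathbb C(x_T)$ is at most $T$. Both functions therefore satisfy equations of order at most $T$ with polynomial coefficients.

*Lower bound.* Suppose that $P(y;\eta_T,\dots,\eta_T^{(T-1)})=0$ on an interval, where $P$ is a nonzero polynomial with coefficients in $\mathcal M$. Then
$$P\big(y_T;h_T,D_Th_T,\dots,D_T^{T-1}h_T\big)=0 \tag{9}$$
on part of the real arc. Since $y_T$ is nonconstant, the left side is meromorphic on $\Sigma_T$ outside a closed countable set. The complement of that set is connected by Lemma 4, so (9) holds throughout it.

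Fix a real $y$, and put $x=e^y$. By avoiding a countable set, we may assume that:

- the coefficients of $P$ are holomorphic at $y$ and are not all zero there;
- the conclusion of Lemma 3 holds at $x$;
- no denominator used in computing $J_0,\dots,J_{T-1}$ vanishes identically in $h$ at $x$.

Then $P\big(y;J_0(x,h),\dots,J_{T-1}(x,h)\big)=A(h)/B(h)$ for nonzero polynomials $A$ and $B$. Choose $B$ divisible by all those denominators. At a point of $\Sigma_T$ with $y_T=y$, either $B(h)=0$, or (9) gives $A(h)=0$. So the nonzero polynomial $C=AB$ vanishes at all such points.

Choose nonzero integers $\nu=(\nu_1,\dots,\nu_T)$ at which the top homogeneous part of $C$ is nonzero. For large integers $N$, we construct points of $\Sigma_T$ with
$$y_T=y,\qquad h/N\to\omega\nu . \tag{10}$$
At these points $C(h)\ne0$ for large $N$, which is the required contradiction.

Define integers $b_j$ by $b_T=0$ and $b_j-b_{j-1}=\nu_j$. With unknowns $\zeta_1,\dots,\zeta_{T-1}$, set $y_T=y$ and
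$$y_j=\omega Nb_j-\ln N+\zeta_j\quad(1\le j<T),\qquad y_0=\omega Nb_0+\operatorname{Log}\frac{x_1+m}{1+m},$$
where $\operatorname{Log}$ is the principal logarithm. Equation (7) holds for $j=0$ by construction. If $T=1$, nothing more is needed.

If $T\geq2$, then $x_j=e^{\zeta_j}/N$ for $1\le j<T$. Also, $h_j=\omega N\nu_j+O(\ln N)$ for $1\le j\le T$, locally uniformly in $\zeta$. The remaining equations $(1+k+\delta h_j)x_j=k+x_{j+1}$ therefore converge locally uniformly to
$$\delta\omega\nu_je^{\zeta_j}=k\quad(1\le j<T-1),\qquad \delta\omega\nu_{T-1}e^{\zeta_{T-1}}=k+x . \tag{11}$$
This diagonal system has a solution with nonsingular Jacobian. Hence the exact system has bounded solutions for large $N$, and these satisfy (10). This proves (i).

**(ii)** Suppose that $\eta_\infty$ has finite order. Then its derivatives are algebraically dependent over $\mathcal M$. So for some $n\ge2$ and some nonzero $P$,
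$$P\big(y;\eta_\infty',\dots,\eta_\infty^{(n-1)}\big)=0 .$$
Take the surface $\Sigma_{n+1}$ for $\eta=\eta_\infty$, and renumber its coordinates as $y_{-1},y_0,\dots,y_n$. Put $D=d/dx_n$. Since $\mathcal B\eta_\infty=\eta_\infty$, the argument for (9) gives
$$P\big(y_n;Dh_n,\dots,D^{n-1}h_n\big)=0 \tag{12}$$
on this surface, outside a closed countable set.

*Reduction to Lemma 3.* The first equation of the surface is $x_0=\psi_\eta(e^{y_{-1}})$. Near the simple zero of $\psi_\eta$, it can be solved as $y_{-1}=\beta(x_0)$, with $\beta$ holomorphic at $0$. Let $\Sigma^\circ$ be the open part of the surface where $x_0$ is small and $y_{-1}=\beta(x_0)$.

On $\Sigma^\circ$, the variable $y_0$ is a local coordinate, and $h_0=y_0-\beta(x_0)$. For $\partial=d/dy_0$, equation (7) gives
$$\partial x_0=x_0,\qquad \partial x_1=x_1+k+\delta x_0\big(1-x_0\beta'(x_0)\big). \tag{13}$$
The rules for $\partial h_1,\dots,\partial h_n$ are those of (8).

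Let $\mathcal R$ be the ring of fractions $A/B$ in which $A$ and $B$ are polynomials in $x=x_n$ and $h=(h_1,\dots,h_{n-1})$, with coefficients that are convergent power series in $x_0$, and $B$ is not the zero polynomial at $x_0=0$. The rules above define a derivation of $\mathcal R$ that preserves the ideal generated by $x_0$. Setting $x_0=0$ turns it into the derivation (8) with $c=k$.

In particular, $\partial x_n$ is invertible in $\mathcal R$. So $D=(\partial x_n)^{-1}\partial$ acts on $\mathcal R$ and reduces to $D_n$ at $x_0=0$. For $i\ge1$, it follows that $D^ih_n$ is given on $\Sigma^\circ$ by an element of $\mathcal R$ that equals $J_i$ at $x_0=0$.

Fix a real $y$ outside a countable set and clear denominators in (12), as in part (i). By Lemma 3, we obtain a polynomial $C(x_0,h)$ in $h$, with coefficients holomorphic near $x_0=0$, such that:

- $C(0,\cdot)$ is not the zero polynomial;
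- $C(x_0,h)=0$ at every point of $\Sigma^\circ$ with $y_n=y$ and $x_0$ sufficiently small.

*Construction of branches.* Choose nonzero integers $\nu=(\nu_1,\dots,\nu_{n-1})$ at which the top homogeneous part of $C(0,\cdot)$ is nonzero. Let $d$ be the degree of $C$ in $h$, and put $p=d+1$. With unknowns $\zeta_0,\dots,\zeta_{n-1}$, set $y_n=y$, $y_{-1}=\beta(x_0)$, and
$$y_0=\omega N^p-p\ln N+\zeta_0,$$
$$y_j=\omega\big(N^p+N(\nu_1+\dots+\nu_j)\big)-\ln N+\zeta_j\qquad(1\le j<n).$$
Equation (7) holds for $j=-1$ by construction. For $j=0$ it converges locally uniformly to $\delta\omega e^{\zeta_0}=k$. For $1\le j<n$ it converges to (11), with $n$ in place of $T$. The limiting system is again diagonal and nonsingular.

We thus obtain points of $\Sigma^\circ$ with
$$y_n=y,\qquad x_0=O(N^{-p}),\qquad h/N\to\omega\nu .$$
Along them, $|C(0,h)|$ is bounded away from zero for large $N$, whereas
$$C(x_0,h)-C(0,h)=O(N^{d-p})\to0 .$$
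This contradicts $C(x_0,h)=0$. Hence $\eta_\infty$ and $W_\infty$ have infinite order.

*Beliefs at which the budget binds.* By Proposition 1(ii), the remaining priors split into intervals on which the agent explores full time for exactly $j$ periods. On such an interval, the sum in (1) equals
$$\sum_{i=0}^{j-1}\delta^i\,r\big(xe^{-i\lambda},xe^{-(i+1)\lambda}\big)+\delta^jW_\infty\big(xe^{-j\lambda}\big),$$
with $xe^{-j\lambda}>1$. The first sum is affine in $x$. Rescaling $x$ translates $y$, which preserves $\mathcal M$. So $V^\infty$ is analytic and of infinite order in the interior of each of these intervals. ■
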